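# Task Assistance Planning with a Team: A Complexity Classification for Fixed Team Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline task assistance planning, a robot moves on a roadmap in order to assist another robot, whose motion is known, for as long as possible. Bloch and Salzman showed that the best timing along a given path can be computed in polynomial time, while choosing the path as well is NP-hard. We ask what happens with a team of assistants, when a moment counts if at least one of them assists. We answer this for every fixed number of *guided* assistants, whose paths are given, and *free* assistants, who choose their paths. We assume that assistants may wait anywhere and do not obstruct each other.

Optimal timing is NP-hard already for two guided assistants. Uninterrupted assistance can be decided in polynomial time for up to two assistants of which at most one is free, and is NP-hard for every other team. For every fixed team, the assisted time can be approximated within a factor of $1-\varepsilon$ in time $L^{O(1/\varepsilon)}$, where $L$ is the input length. With two or more free assistants, this exponent is optimal up to a constant factor under the Exponential Time Hypothesis. With at most one, there is a fully polynomial scheme.

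**Keywords:** Motion and Path Planning · Multi-Robot Systems · Algorithmic Complexity.

## 1 Introduction

Task assistance planning (TAP), introduced by Bloch and Salzman [5], concerns a *task robot* that executes a known motion and an *assistant* that supports it with a camera or a communication relay. The assistant moves on a roadmap. Each vertex carries the time intervals during which assistance is possible from it, and the goal is to maximize the assisted time.

One assistant is often not enough. A camera that circles an obstacle loses sight of the tool on the way, and a relay that changes corridors drops the link. The obvious remedy is a second assistant that takes over in the meantime. This raises the question that we study: *for which teams can assistance be planned efficiently?*

For one assistant on a given path, some optimal plan uses only *critical times*, which are interval endpoints shifted by the length of a subpath [5]. In a team, an assistant may also have to wait until a teammate relieves it. Such waits accumulate, and their total depends on who covered for whom. As a result, timing alone can encode a number problem.

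The following table summarizes our answer. It assumes a fixed team size, binary-encoded numbers, and no collision constraints between assistants.

| Team | Uninterrupted assistance | Maximum assistance | Approximating the maximum |
|---|---|---|---|
| One guided assistant | polynomial [5] | polynomial [5] | exact |
| Any other team of at most two, at most one free | polynomial | NP-hard (by [5] if one is free) | FPTAS |
| Three or more, at most one free | NP-hard | NP-hard | FPTAS |
| Two or more free | NP-hard | NP-hard | PTAS, but no FPTAS unless P = NP |

We begin (Sec. 4) with uninterrupted assistance by two assistants, one of them guided. Here a label-setting search runs in polynomial time, because the guided assistant has only polynomially many relevant delays. We then prove the lower bounds (Sec. 5). Finally (Sec. 6), we give an approximation scheme for all fixed teams. Its main ingredient is a substitute for critical times on arbitrary roadmaps: a set of $L^{O(1/\varepsilon)}$ times, computed in advance, that supports a $1-\varepsilon$ fraction of every feasible sequence of visits. The scheme relaxes neither the speed limit nor the intervals.

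## 2 Related Work

*Task assistance and monitoring.* We use the model of Bloch and Salzman [5]. Daube and Salzman [9] also plan the motion of the task robot, again with one assistant. Best et al. [4] study a monitor that observes only while stationary. To our knowledge, the complexity of TAP with several assistants has not been studied.

*Teams of robots.* The closest result on teams is by Aichholzer et al. [2], who maximize the time filmed by any number of drones in polynomial time when batteries are unlimited. Their drones film only while at the location of a scene, and different scenes count separately. In TAP, assistance continues during motion and each moment counts once. Vachhani [16] shows hardness of tracking many targets with the fewest trackers, where the team size is not fixed. Agarwal et al. [1] show by a reduction from Partition that minimizing the makespan of two robots that must avoid each other is NP-hard. Our assistants interact only through the objective. Planning the timing separately from the path goes back to Kant and Zucker [12].

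*Orienteering and time windows.* Shortcutting part of a route to gain spare time is a standard tool in orienteering [6,7]. For orienteering with time windows, Zhao and Xiao [17, Lemma 16] construct a polynomial list of service times, estimated from window endpoints and distances, that retains half of the customers of a route. Belgi and Nutov [3, Lemma 17] adapt this to submodular rewards. Our Lemma 6 is of the same kind, but retains a $1-\varepsilon$ fraction.

*Other tools.* The search in Sec. 4 combines safe intervals [15] with multi-criteria label setting [14]. Our contribution there is the bound on the number of labels. In Sec. 5.2 we enforce an equation by two opposite inequalities, as in lower bounds for two-dimensional knapsack [13], and compare choices using the Hadamard code.

## 3 Notation & Problem Definitions

Time ranges over $[0,H]$ with $H>0$. The normalization $H=1$ of [5] is obtained by rescaling. A *task-assistance graph* is a directed graph with edge lengths $\ell\ge0$ in which each vertex $v$ has finitely many closed intervals in $[0,H]$. We denote their union by $U(v)$. An undirected edge is a pair of opposite edges, and paths may repeat vertices. All numbers are rationals in binary, and $L$ is the input length. As in the default setting of [5], an assistant may be at any vertex at any time.

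**Definition 1 (Timing profile [5]).** A *timing profile* of a path $\langle v_0,\dots,v_k\rangle$ is a sequence $0=t_{-1}\le t_0\le\dots\le t_k=H$ such that
$$t_i-t_{i-1}\ \ge\ \tfrac12\ell(v_{i-1},v_i)+\tfrac12\ell(v_i,v_{i+1})\qquad(0\le i\le k),$$
where missing edges have length zero. Its *assisted set* is $\bigcup_i\big([t_{i-1},t_i]\cap U(v_i)\big)$.

For $0\le i<k$, the time $t_i$ is when the assistant passes the midpoint of the edge $(v_i,v_{i+1})$.

**Definition 2 (Team).** A *guided* assistant is given a path of length at most $H$. A *free* assistant is given a graph and a start vertex. A *$(g,f)$-team* has $g$ guided and $f$ free assistants, each with its own path or graph. A *plan* chooses a path from the start vertex for each free assistant, and a timing profile for every assistant.

**Definition 3 (Reward).** The *assisted set* of a plan is the union of the assisted sets of its members. The measure of this set is the *reward*, and $H$ minus the reward is the *loss*.

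The assisted set is closed, so the loss is zero exactly when every moment is assisted.

**Problem 1 (UA).** In the *Uninterrupted Assistance* problem, we must decide whether a plan of loss zero exists.

**Problem 2 (MA).** In the *Maximum Assistance* problem, we must find a plan of maximum reward. We denote this reward by $\mathrm{OPT}$.

For $(1,0)$-teams and $(0,1)$-teams, MA is the OTP and the OPTP problem of [5], respectively. The Exponential Time Hypothesis (ETH) states that for some $\eta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\eta n})$. Our main result is the following.

**Theorem 1.** *Fix $g$ and $f$ with $g+f\ge1$. The following hold for $(g,f)$-teams.*

1. *UA is solvable in polynomial time if $g+f\le2$ and $f\le1$. Otherwise it is NP-hard.*
2. *MA is solvable in polynomial time if $(g,f)=(1,0)$. Otherwise it is NP-hard.*
3. *For $0<\varepsilon<1$, a plan of reward at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $L^{O(1/\varepsilon)}$. If $f\le1$, it can be found in time $(L/\varepsilon)^{O(1)}$.*
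4. *If $f\ge2$, then MA has no FPTAS unless $\mathrm P=\mathrm{NP}$. Under ETH, it has no approximation scheme with running time $h(\varepsilon)L^{o(1/\varepsilon)}$, for any function $h$.*

Adding assistants without intervals does not change an instance's optimum. Hence Thm. 1 follows from Thms. 2–6 below and two results of [5]: OTP is polynomial, and OPTP is NP-hard.

**Note.** The reduction for OPTP in [5] forbids one vertex after a deadline. This restriction can be dropped. Its lengths are integers, so a path that is too long for the deadline is too long by at least one unit, and misses the whole unit interval at the last vertex.

It is convenient to move lengths from edges to nodes.

**Definition 4 (Cell graph).** A *cell graph* is a directed graph with a start cell and a set of final cells. Each cell $c$ has a *dwell time* $d(c)\ge0$ and intervals with union $U(c)$. A *schedule* is a walk $\langle c_0,\dots,c_k\rangle$ from the start cell to a final cell, together with times $0=t_{-1}\le\dots\le t_k=H$ such that $t_i-t_{i-1}\ge d(c_i)$. We call $[t_{i-1},t_i]$ a *stay* in $c_i$. The assisted set is defined as in Def. 1.

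The next two translations preserve the achievable assisted sets.

**Observation 1.** *Every assistant can be described by a cell graph of linear size whose start cell has dwell time zero. For a guided assistant, this graph is a directed path.*

Indeed, make each vertex a cell of dwell time zero. Subdivide each edge $(u,v)$ by two cells of dwell time $\ell(u,v)/2$, which carry the intervals of $u$ and of $v$, respectively. For a free assistant, all vertex cells are final. For a guided assistant, treat repeated vertices as distinct and make only the last cell final.

**Observation 2.** *Every sequence of at least two cells with dwell times at least one can be realized by a guided assistant with positive edge lengths.*

Here we replace a cell $c$ by two vertices that carry its intervals. We join them by an edge of length $d(c)-\frac12$, or $d(c)-\frac14$ for the first and last cell. Consecutive pairs are joined by edges of length $\frac12$.

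## 4 Solving the UA Problem (Prob. 1)

Consider an arbitrary assistant $X$ and a guided assistant $Y$, both given as cell graphs. A search for an uninterrupted plan must remember when each of them entered its current cell. Earlier is better in both coordinates, so it suffices to keep a Pareto frontier of such pairs. We show that this frontier stays small.

### 4.1 Configurations and Labels

We first remove the need for stays of length zero. In each cell graph, add an arc $(c,c')$ whenever some nonempty walk from $c$ to $c'$ has only inner cells of dwell time zero. In the same way, allow a schedule to omit cells of dwell time zero at its beginning and end. This enlarges the sets of start and final cells, and does not change the achievable rewards.

For a cell $e$ of $Y$, let $o(e)$ be the total dwell time of the cells that precede it. Every arc $(e,e')$ of $Y$, including the new ones, satisfies
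$$o(e')=o(e)+d(e).\tag{1}$$

**Definition 5 (Configuration and label).** A *configuration* is a triple $(c,e,J)$, where $c$ is a cell of $X$, $e$ is a cell of $Y$, and $J$ is a connected component of $U(c)\cup U(e)$. A *label* at this configuration is a pair $(x,y)$ of entry times into $c$ and $e$.

Let $Q=O(L^2)$ be the number of configurations. Labels are derived as follows.

- The label $(0,0)$ is *initial* at $(c,e,J)$ if $c$ and $e$ are start cells and $0\in J$.
- In a *move* from $(c,e,J)$ to $(c',e',J')$, one or both assistants follow an arc. An assistant that does not move keeps its cell. Let $\chi_X,\chi_Y\in\{0,1\}$ indicate who moves. From the label $(x,y)$, the move takes place at time
$$t=\max\{\min J',\ x+\chi_Xd(c),\ y+\chi_Yd(e)\}.\tag{2}$$
It is *allowed* if $t\le\max J$ and $t\le\max J'$. The new label is obtained by setting the coordinate of each moving assistant to $t$.
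- A label $(x,y)$ at $(c,e,J)$ is *accepting* if $c$ and $e$ are final, $H\in J$, $x+d(c)\le H$ and $y+d(e)\le H$.

**Lemma 1.** *A plan of loss zero exists if and only if allowed moves lead from an initial label to an accepting label.*

The proof is in Appendix A. A label *dominates* another label at the same configuration if it is no larger in either coordinate. The following is immediate from (2).

**Observation 3.** *Moves never decrease a coordinate. If $\lambda$ dominates $\lambda'$, then every move allowed from $\lambda'$ is allowed from $\lambda$ and gives a dominating result. If $\lambda'$ is accepting, then so is $\lambda$.*

### 4.2 Algorithm

Put the initial labels in a priority queue ordered by $x+y$, and repeatedly extract a minimum. Discard it if a previously kept label dominates it. Otherwise *keep* it, and insert the results of all allowed moves from it. Answer yes if an accepting label is kept.

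**Lemma 2.** *At most $2Q$ labels are kept at each configuration.*

*Proof.* By Obs. 3, labels are extracted in nondecreasing order of $x+y$. A later label can therefore dominate an earlier one only if they are equal. It follows that the kept labels at one configuration are pairwise incomparable. In particular, their $y$-coordinates are distinct.

Define the *delay* of a label $(x,y)$ at $(c,e,J)$ as $y-o(e)$. Call the label *anchored* if $y=\min J$ or $y=x$. Two labels at the same configuration that satisfy the same one of these equations are comparable. Hence at most $2Q$ anchored labels are kept in total.

Consider a kept label that is not anchored. It is not initial, so it arose by a move from a kept label. If $Y$ did not move, the delay is unchanged. If both assistants had moved, the new label would be anchored. If only $Y$ moved, the maximum in (2) is attained by neither of its first two terms. Thus $t=y+d(e)$, and by (1) the delay is again unchanged.

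By induction, every kept label has the delay of some kept anchored label. So at most $2Q$ delays occur. Kept labels at one configuration have distinct delays, which proves the bound. ∎

**Theorem 2.** *UA is solvable in polynomial time for two assistants of which at least one is guided.*

*Proof.* There are at most $3Q$ moves from each label. By Lemma 2, the algorithm inserts $O(Q^3)$ labels and performs $O(Q^4)$ arithmetic operations. By Obs. 3 and induction on the number of moves, every derivable label is dominated by a kept one. Correctness now follows from Lemma 1. ∎

## 5 Hardness of the UA and MA Problems

### 5.1 Guided Assistants

We reduce from the NP-hard Partition problem [10]. Given positive integers $x_1,\dots,x_n$ with even sum $2K$, it asks for a set $P$ with $\sum_{i\in P}x_i=K$. After scaling, $K$ and all $x_i$ are multiples of $4n$.

In our instance, one assistant must cross blind stretches of lengths $x_1,\dots,x_n$. Two others can cover for it, but each has only $K$ time units to spare. Set $M=2K$ and $H=(4n+1)M$, and define the pairwise disjoint windows
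$$W_i=[(4i-3)M,(4i-2)M],\qquad W'_i=[(4i-1)M,4iM]\qquad(1\le i\le n).$$
Using Obs. 2, we describe the three assistants as sequences of cells. A cell has no interval unless one is stated.

- $R_1$ has cells $p_0,b_1,p_1,\dots,b_n,p_n$. The *blind cell* $b_i$ has dwell time $x_i$. The *post* $p_i$ has dwell time $1$ and the interval $[(4i-3)M,(4i+4)M]\cap[0,H]$.
- $R_2$ has cells $s_0,a_1,s_1,\dots,a_n,s_n$. The cell $a_i$ has dwell time $1$ and the interval $W_i$. We set $d(s_0)=M$, $d(s_n)=4M-1-K$, and $d(s_i)=4M-1$ for $0<i<n$.
- $R_3$ is a copy of $R_2$ with $W'_i$ in place of $W_i$, except that its first and last cells have dwell times $3M$ and $2M-1-K$.

The instance has three properties.

**P1.** The dwell times of $R_2$ sum to $H-K$. Hence it spends at most $K+n$ time units in $a_1,\dots,a_n$ altogether. The same holds for $R_3$.

**P2.** Suppose $\sum_{i\in P}x_i=K$. Let $R_2$ spend $1+x_i$ time units in $a_i$ for each $i\in P$, and exactly the dwell time in every other cell. This is a schedule, and its stay in $a_i$ lies in $[(4i-3)M,(4i-3)M+K+1]\subseteq W_i$. The analogous statement holds for $R_3$ and $W'_i$.

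**P3.** For $0\le i\le n$, only the post $p_i$ can assist during $(4iM,(4i+1)M)$.

**Theorem 3.** *UA is NP-hard for $(3,0)$-teams and for $(2,1)$-teams, even with positive edge lengths and at most one interval per vertex.*

*Proof.* Let $P$ solve the Partition instance. Apply P2 to $R_2$ with $P$, and to $R_3$ with the complement of $P$. Let $R_1$ cross $b_i$ while $R_2$ assists in $W_i$ if $i\in P$, and while $R_3$ assists in $W'_i$ otherwise. Each stay of $R_1$ at a post then has length at least $M$ and lies in the interval of that post. So the loss is zero.

Conversely, take a plan of loss zero, and let $B_i$ be the interior of the stay of $R_1$ in $b_i$. It is covered by the assisted sets of $R_2$ and $R_3$. These sets are closed and disjoint, and $B_i$ is connected, so one of them contains $B_i$. This splits the indices into two classes. The sets $B_i$ are disjoint and $|B_i|\ge x_i$. By P1, the $x_i$ in each class sum to at most $K+n$. These sums are multiples of $4n$, so both equal $K$.

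For $(2,1)$-teams, make $R_1$ free, with its directed path as its graph. By P3 it must still reach $p_n$, and the same proof applies. ∎

When the objective is the reward, the loss can play the role of the third assistant.

**Theorem 4.** *MA is NP-hard for $(2,0)$-teams, even with positive edge lengths and at most one interval per vertex.*

*Proof.* Remove $R_3$. For $1\le i\le n$, give the cell $s_i$ of $R_2$ the interval
$$V_i=[(4i-1)M,\ (4i-1)M+x_i/2].$$
Properties P1–P3 remain true for $R_1$ and $R_2$. We claim that a plan of loss at most $K/2$ exists if and only if the Partition instance is solvable.

Given a solution $P$, schedule $R_2$ as in P2. It is then in $s_i$ throughout $V_i$. For $i\in P$, let $R_1$ cross $b_i$ while $R_2$ is in $a_i$. For $i\notin P$, let it cross $b_i$ during the first $x_i$ time units of $W'_i$. The loss is $\sum_{i\notin P}x_i/2=K/2$.

Conversely, take a plan of loss at most $K/2<M$. By P3, the assistant $R_1$ is in $p_i$ at some moment of $(4iM,(4i+1)M)$, for every $i$. Hence the interior $B_i$ of its stay in $b_i$ lies in $((4i-4)M,(4i+1)M)$. The only intervals of $R_2$ that $B_i$ can meet are therefore $W_i$ and $V_i$. It cannot meet both, since the $M$ time units between them would be lost.

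Let $\sigma$ be the sum of those $x_i$ for which $B_i$ meets $V_i$. Each such $B_i$ contributes at least $x_i/2$ to the loss. The other sets $B_i$ have total length at least $2K-\sigma$, of which at most $K+n$ is assisted by P1. Thus
$$\sigma/2+\max\{0,\ K-n-\sigma\}\le K/2.$$
This gives $K-2n\le\sigma\le K$. Both $\sigma$ and $K$ are multiples of $4n$, so $\sigma=K$. ∎

### 5.2 Two Free Assistants

We start from the following *selection problem*. Given $k$ nonempty lists of nonnegative integers and an integer $K\ge1$, choose one entry from each list so that the entries sum to $K$. Each assistant will make such a choice. One of them needs a sum of at most $K$, the other needs a sum of at least $K$, and any disagreement between them costs reward.

Let $q=2^\beta\ge4$ be the least such power of two that exceeds all list sizes. By repeating entries, write list $i$ as $(x_{i,u})_u$, where $u$ ranges over the nonzero vectors of $\mathbb F_2^\beta$. Set
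$$S=K+\sum_i\max_u x_{i,u},\qquad M=8qS,\qquad H=kM+qK+q+1.$$

The two assistants move on undirected graphs $G^+$ and $G^-$. The graph $G^\pm$ has hubs $h_0,\dots,h_k$, and its assistant starts at $h_0$. For each $i$ and $u$, a *middle vertex* $w_{i,u}$ is joined to both $h_{i-1}$ and $h_i$ by edges of length $(M\pm qx_{i,u})/2$. A *terminal* is joined to $h_k$ by an edge of length $2$. It has the interval
$$F^\pm=[kM\pm qK+1,\ kM\pm qK+1+q].$$

Let $T_i$ be the interval of length $q$ centered at $(i-\frac12)M$. Split it into $q$ closed unit slots, indexed by $y\in\mathbb F_2^\beta$. In $G^+$, the vertex $w_{i,u}$ carries the slots of $T_i$ with $\langle u,y\rangle=0$. In $G^-$, it carries those with $\langle u,y\rangle=1$. The $k+2$ windows $T_1,\dots,T_k,F^-,F^+$ are pairwise disjoint.

**Lemma 3.** *If the selection problem is solvable, then $\mathrm{OPT}=(k+2)q$. Otherwise $\mathrm{OPT}\le(k+2)q-q/4$.*

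The proof is in Appendix B.

**Theorem 5.** *The following hold for $(0,2)$-teams, even on undirected graphs with positive lengths. UA is NP-hard. MA has no FPTAS unless $\mathrm P=\mathrm{NP}$. Under ETH, MA has no approximation scheme with running time $h(\varepsilon)L^{o(1/\varepsilon)}$.*

*Proof.* Subset Sum is the selection problem with lists $\{0,x_i\}$, and then $q=4$. For UA, add to every vertex of $G^+$ the closure of the part of $[0,H]$ outside the $k+2$ windows. A plan then has loss zero exactly when it collects $(k+2)q$ inside the windows. So UA is NP-hard by Lemma 3.

For MA, use the unmodified instance. By Lemma 3, a $(1-\varepsilon)$-approximation with $\varepsilon=1/(5(k+2))$ decides the selection problem. An FPTAS would thus solve Subset Sum in polynomial time.

Under ETH, there is an $\eta>0$ such that Subset Sum on $s$ numbers of $O(s)$ bits cannot be solved in time $O(2^{\eta s})$. This follows from the sparsification lemma [11] and the standard reduction from 3-SAT [8]. Split the $s$ numbers into $k$ nearly equal groups, and let list $i$ contain all subset sums of group $i$. For constant $k$, our instance has size $2^{2s/k}s^{O(1)}$ and can be built within this time. For a sufficiently large constant $k$, a scheme with running time $h(\varepsilon)L^{o(1/\varepsilon)}$ would decide it in time $O(2^{\eta s})$. ∎

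## 6 Approximating the MA Problem (Prob. 2)

Fix a team of $m$ assistants, given by the cell graphs of Obs. 1, and set $C=\lceil3/\varepsilon\rceil$. We first replace the reward by a count of assisted sample times (Sec. 6.1). We then restrict the times that a plan may use (Sec. 6.2), and search the result by dynamic programming (Sec. 6.3).

### 6.1 From Intervals to Visits

For cells $c,c'$ of one assistant, let $D(c,c')$ be the least total dwell time of a walk from $c$ to $c'$, not counting its first cell. It is infinite if there is no such walk. Then $D(c,c)=0$, and $D$ satisfies the triangle inequality. Let $c_0$ be the start cell and put
$$\omega(c)=H-\min_{c'\text{ final}}D(c,c').$$

Some schedule uses $c$ if and only if $D(c_0,c)\le\omega(c)$. In that case, every stay in $c$ lies in $[D(c_0,c)-d(c),\ \omega(c)]$, and some schedule stays in $c$ throughout this range. We trim the intervals of $c$ to this range, and delete the intervals of unusable cells. No assisted set changes.

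Let $N$ be the number of remaining intervals over the whole team, and let $\Lambda$ be their largest length. Then $\mathrm{OPT}\ge\Lambda$. We may assume that $\Lambda>0$, since otherwise all rewards are zero.

Put $\delta=\Lambda/(CN)$, and let $Z$ be the set of multiples of $\delta$ that lie in some interval. Then $|Z|\le N(CN+1)$. The *score* of a plan is the number of points of $Z$ in its assisted set.

**Lemma 4.** *Every plan can be converted in polynomial time into a plan whose assisted set contains the original one, and whose reward differs from $\delta$ times its score by at most $\mathrm{OPT}/C$.*

*Proof.* Suppose that an interval of a cell $c$ meets two different stays in $c$. Replace these stays, and everything between them, by one stay in $c$. The time between them lies in that interval, so the assisted set does not shrink. The walk becomes shorter.

When no such replacement is possible, the assisted set is a union of at most $N$ disjoint closed intervals. The length of each differs by at most $\delta$ from $\delta$ times the number of its points in $Z$. The total error is at most $N\delta=\Lambda/C$. ∎

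**Definition 6 (Visits and ready times).** A *visit* of an assistant is a pair $(c,\tau)$ with $\tau\in Z\cap U(c)$. Its *window* is $[\tau,\ \min\{\tau+d(c),\omega(c)\}]$. A *visit sequence* is a list $(c_1,\tau_1),\dots,(c_n,\tau_n)$ with $\tau_1<\dots<\tau_n$. We prepend a dummy visit, of index $0$, at $c_0$ with window $[0,0]$. Numbers $r_0,\dots,r_n$ are *valid ready times* if each lies in the window of its visit and
$$r_j\ge r_{j-1}+D(c_{j-1},c_j)\qquad(1\le j\le n).$$

A ready time is a moment at which the assistant has served the visit and is allowed to leave the cell.

**Lemma 5.** *A visit sequence has valid ready times if and only if some schedule is in $c_j$ at time $\tau_j$ for all $j\ge1$. Such a schedule can be built from the ready times in polynomial time.*

The proof is in Appendix C. We call such a sequence *feasible*. By induction, its earliest valid ready times are
$$r_0=0,\qquad r_j=\max\{\tau_j,\ r_{j-1}+D(c_{j-1},c_j)\}.\tag{3}$$

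### 6.2 Approximate Critical Times

For a free assistant, the times (3) can take exponentially many values. A uniform grid does not help, since the dwell times may be exponentially larger than $\mathrm{OPT}$. We therefore use grids at all scales, placed around sums of a few distances.

Scale time so that $H$, $\delta$ and all dwell times are integers. For one assistant, let $\Sigma$ be the set of all sums of one window endpoint and at most $2C$ finite values of $D$. A *level* is a power of two $E$ with $1\le E\le H$.

**Definition 7 (Approximate critical times).** The set $\Gamma$ consists of $\Sigma$ together with, for every level $E$, all integer multiples of $E/|Z|$ within distance $(2C+3)E$ of $\Sigma$.

The set $\Gamma$ has size $L^{O(C)}$ and can be computed within this time.

**Lemma 6.** *Every feasible sequence of $n$ visits has a subsequence of at least $(1-1/C)n$ visits with valid ready times in $\Gamma$.*

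The proof, given in Appendix C, considers runs of visits whose ready times are at least $E$ away from their window endpoints. If a run contains fewer than $C$ disjoint detours of size $E$, then its times are close to $\Sigma$. Otherwise we skip the detour with the fewest visits, which leaves enough room to round the times in the run. Runs of different levels are nested, so it suffices to skip detours in the innermost runs that have many of them. This keeps the loss from adding up over the levels.

### 6.3 Algorithm

**Theorem 6.** *For $m$ assistants and $0<\varepsilon<1$, a plan of reward at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $L^{O(m/\varepsilon)}$. If at most one assistant is free, it can be computed in time $(L/\varepsilon)^{O(m)}$.*

*Proof.* Process the points of $Z$ in increasing order. A state records, for each assistant, the cell and the ready time of its last visit. Initially these are its start cell and $0$.

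At a point $\tau$, we either do nothing or give one assistant a visit $(c',\tau)$ and gain one unit. If that assistant's entry is $(c,r)$, it may become $(c',r')$ for any $r'$ in its set $\Gamma$ that lies in the window of the visit and satisfies $r'\ge r+D(c,c')$. The states form a layered acyclic graph of size $L^{O(mC)}$. We compute a path of maximum gain in it.

Let $\nu$ be the maximum score of a plan. In a plan that attains it, assign each assisted point of $Z$ to one assistant that assists at that time. By Lemma 5, this gives $m$ feasible sequences with $\nu$ visits in total. Applying Lemma 6 to each shows that the maximum gain is at least $(1-1/C)\nu$. By Lemma 5, the computed path yields a plan whose score is at least its gain.

Lemma 4, applied to an optimal plan, gives $\delta\nu\ge(1-1/C)\mathrm{OPT}$. Applied to the computed plan, it gives a plan of reward at least
$$(1-1/C)^2\,\mathrm{OPT}-\mathrm{OPT}/C\ \ge\ (1-\varepsilon)\mathrm{OPT}.$$

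Now suppose that at most one assistant is free. Along the path of a guided assistant, finite values of $D$ are additive. Each of its times (3) is therefore a window endpoint plus one value of $D$. We use this polynomial set in place of $\Gamma$, and lose no visits.

If there is a free assistant, we remove its ready time from the state and record the total gain there instead. For each state we store the least achievable ready time of this assistant, updated by (3) and checked against the window. A smaller ready time permits every continuation that a larger one permits. So the program finds a plan of score $\nu$ in time $(L/\varepsilon)^{O(m)}$, and the same estimate applies. ∎

## 7 Future Work

Our classification assumes that (**A1**) assistants do not obstruct each other and that (**A2**) the team size is fixed. The lower bounds persist in any model that generalizes ours, but the algorithms rely on A1. It would be useful to know whether Thm. 2 survives when some pairs of cells cannot be occupied together. Regarding A2, we have not determined the best dependence on $m$ in Thm. 6. Finally, we have not evaluated the algorithms empirically. The search of Sec. 4 seems the best candidate for implementation.

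## A Uninterrupted Assistance: Proof of Lemma 1

Suppose that allowed moves lead from an initial label to an accepting one. Perform each move at its time (2). We maintain the invariant that at a label $(x,y)$ of $(c,e,J)$, the current time is $\max\{x,y\}$ and lies in $J$. This holds initially.

The next move has a time $t$ with $\max\{x,y\}\le t\le\max J$. So the period up to $t$ lies in $J$ and is assisted. By (2), each moving assistant has completed its dwell time. Also $t\in J'$, which restores the invariant. At the accepting label, both assistants can remain in their cells until $H$, and this last period lies in $J$. Thus the loss is zero.

Conversely, take a plan of loss zero. By the preprocessing in Sec. 4.1, we may assume that all stays have positive length. Let $0=\theta_0<\dots<\theta_s$ be the times at which some assistant begins a stay, and put $\theta_{s+1}=H$.

On $(\theta_h,\theta_{h+1})$ the occupied cells $c_h$ and $e_h$ are constant. The set $U(c_h)\cup U(e_h)$ is closed, so one of its components $J_h$ contains $[\theta_h,\theta_{h+1}]$. Start from the initial label at $(c_0,e_0,J_0)$ and perform the corresponding moves.

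We claim that each move is allowed, and that each label is at most the pair of actual entry times. Suppose that this holds at $(c_h,e_h,J_h)$. Since $\theta_{h+1}\in J_{h+1}$ and the plan respects dwell times, all three terms of (2) are at most $\theta_{h+1}$. Hence
$$t\le\theta_{h+1}\le\min\{\max J_h,\ \max J_{h+1}\},$$
which proves the claim for the next label. The last pair of actual entry times satisfies the acceptance conditions, so the last label does too. ∎

## B Hardness: Proof of Lemma 3

Suppose that $\sum_i x_{i,u_i}=K$. Let both assistants move at full speed through $w_{1,u_1},\dots,w_{k,u_k}$ to their terminals, and remain there. The assistant in $G^\pm$ passes the midpoint of its last edge at time $kM\pm qK+1$, so it covers $F^\pm$.

Each assistant reaches $w_{i,u_i}$ within $qS$ of the time $(i-\frac12)M$. Both adjacent half-edges have length at least $(M-qS)/4=\frac74qS$. It therefore uses the intervals of $w_{i,u_i}$ at all times within $\frac34qS$ of $(i-\frac12)M$, and in particular throughout $T_i$. The two assistants carry complementary slots, so together they cover $T_i$. The reward is $(k+2)q$, which is the total length of the windows.

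Conversely, suppose that a plan has reward greater than $(k+2)q-q/4$. Then each assistant collects positive reward at its terminal. Its path thus contains the edges of a simple path from $h_0$ to $h_k$, whose length is at least $kM-qS$. Visiting one more middle vertex would raise the length to at least
$$kM-qS+\tfrac12(M-qS)=kM+\tfrac52qS>H.$$
So for each $i$, the assistants in $G^+$ and $G^-$ visit exactly one middle vertex each, say $w_{i,u_i}$ and $w_{i,v_i}$.

Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. If $u_i\ne v_i$, then exactly $q/4$ vectors $y$ satisfy $\langle u_i,y\rangle=1$ and $\langle v_i,y\rangle=0$. The corresponding slots give no reward, contrary to our assumption. Hence $u_i=v_i$ for all $i$.

Put $\sigma=\sum_ix_{i,u_i}$. The assistant in $G^\pm$ cannot assist from its terminal before time $kM\pm q\sigma+1$. Positive reward in $F^+$ requires $\sigma<K+1$, and positive reward in $F^-$ requires $\sigma>K-1$. So $\sigma=K$. ∎

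## C Approximation: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Suppose that a schedule is in $c_j$ at time $\tau_j$ for each $j\ge1$. Choose a stay in $c_j$ that contains $\tau_j$, let $e_j$ be its entry time, and put $r_j=\max\{\tau_j,\ e_j+d(c_j)\}$. Associate $r_0=0$ with the first stay.

We have $\tau_j\le r_j\le\tau_j+d(c_j)$. Also, $r_j$ is at most the exit time of the stay, which is at most $\omega(c_j)$. So $r_j$ lies in its window. If visits $j-1$ and $j$ use the same stay, then $r_j\ge r_{j-1}$ and their distance is zero. Otherwise visit $j$ uses a later stay, and
$$r_j\ge e_j+d(c_j)\ge r_{j-1}+D(c_{j-1},c_j).$$

Conversely, let $r_0,\dots,r_n$ be valid. If $c_j=c_{j-1}$, remain in the cell until $r_j$. Otherwise leave $c_{j-1}$ at time $r_{j-1}$, follow a shortest walk at full speed, and remain in $c_j$ until $r_j$. The entry time into $c_j$ is then
$$r_{j-1}+D(c_{j-1},c_j)-d(c_j)\ \le\ r_j-d(c_j)\ \le\ \tau_j.$$
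So the stay is long enough. It contains $\tau_j$, as well as the times of the directly following visits at the same cell. The start cell has dwell time zero, so it may be left at any time. Finally, $r_n\le\omega(c_n)$ allows us to complete the schedule by time $H$. ∎

*Proof of Lemma 6.* Let $r_0,\dots,r_n$ be the earliest ready times (3), which are integers. The *margin* of an index $j$ is the distance from $r_j$ to the nearer endpoint of its window. Index $0$ has margin zero. For $i\le j$, define the *spare time*
$$\operatorname{sp}(i,j)=r_j-r_i-D(c_i,c_j).$$
It is a nonnegative integer by the triangle inequality. By (3), we have $\operatorname{sp}(j-1,j)=0$ whenever $j$ has positive margin.

For a level $E$, an *$E$-run* is a maximal set of consecutive indices whose margins are at least $E$. A run is always considered together with its level. If two runs of different levels meet, then the one of higher level is contained in the other. An $E$-run is *rich* if it contains indices $i_0<\dots<i_C$ such that
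$$\operatorname{sp}(i_{h-1},i_h)\ge E\qquad(1\le h\le C).\tag{4}$$
If an index $j$ lies in a rich run, let $E_j$ be the highest level of such a run.

**Step 1: Deleting visits.** Call a rich run *innermost* if it contains no rich run of higher level. Distinct innermost runs are disjoint. In each of them, fix indices as in (4). Choose the pair $i_{h-1},i_h$ with the fewest indices strictly between them, and delete those indices. This removes at most a $1/C$ fraction of the run, and hence at most $n/C$ visits in total.

By the triangle inequality, the times $r_j$ remain valid for the surviving visits. Every rich run contains an innermost run of at least its own level. Therefore:

> (∗) Every rich $E$-run contains two consecutive survivors $u<v$ with $\operatorname{sp}(u,v)\ge E$.

**Step 2: Locating the original times.** Fix an index $j$. Put $F=2E_j$ if $j$ lies in a rich run, and $F=1$ otherwise. Then $j$ lies in no rich $F$-run. We claim that
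$$\operatorname{dist}(r_j,\Sigma)\le(C+1)(F-1).\tag{5}$$
This step refers to the original sequence, before any deletion.

Let $i\le j$ be the last index with margin less than $F$. Then $r_i$ is within $F-1$ of a window endpoint, so we are done if $i=j$. Otherwise the indices $i+1,\dots,j$ lie in one $F$-run, which is not rich.

Put $i_0=i+1$. For as long as possible, let $i_h$ be the first index in $(i_{h-1},j]$ with $\operatorname{sp}(i_{h-1},i_h)\ge F$. Since the run is not rich, this stops at some $i_s$ with $s\le C-1$. Consider the nondecreasing list
$$i,\ i_0,\ i_1-1,\ i_1,\ \dots,\ i_s-1,\ i_s,\ j.$$
It has $2s+2\le2C$ steps. The steps $(i,i_0)$ and $(i_h-1,i_h)$ have spare time zero, because they join adjacent indices and end at an index of positive margin. Each of the other $s+1$ steps has spare time at most $F-1$, by the greedy choice.

Summing over the steps writes $r_j-r_i$ as a sum of at most $2C$ values of $D$, plus an error of at most $C(F-1)$. This proves (5). In particular, $r_j\in\Sigma$ if $j$ lies in no rich run.

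**Step 3: Rounding.** Valid ready times for the survivors are defined by linear inequalities, so they form a convex set. Let $r$ be the vector of their original times.

For each survivor $j$ that lies in a rich run, take the pair $u<v$ given by (∗) for the $E_j$-run of $j$. Given a parameter $\lambda_j\in[0,E_j]$, define a displacement vector $\Delta^j$ as follows.

- If $j\ge v$, advance $j$ by $\lambda_j$, and advance the survivors in $[v,j)$ by $E_j$.
- If $j\le u$, postpone $j$ by $\lambda_j$, and postpone the survivors in $(j,u]$ by $E_j$.

The vector $r+\Delta^j$ is valid. Indeed, all moved indices lie in the run, so they stay in their windows. The only gap between consecutive survivors that can shrink is the one between $u$ and $v$. It shrinks by at most $E_j\le\operatorname{sp}(u,v)$.

There are at most $n\le|Z|$ such indices $j$. By convexity,
$$r'=r+\frac1{|Z|}\sum_j\Delta^j$$
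is valid for every choice of the parameters.

If $\Delta^j$ moves an index $l$, then $l$ lies in a rich $E_j$-run, and so $E_j\le E_l$. Hence $|r'_l-r_l|\le E_l$ for every survivor $l$ in a rich run. The other survivors are not moved, and their times lie in $\Sigma$ by Step 2.

For a survivor $l$ in a rich run, the only parameter on which $r'_l$ depends is $\lambda_l$. As $\lambda_l$ varies, $r'_l$ sweeps a closed interval of length $E_l/|Z|$. We can therefore choose the parameters independently so that each such $r'_l$ is an integer multiple of $E_l/|Z|$. By (5),
$$\operatorname{dist}(r'_l,\Sigma)\le E_l+2(C+1)E_l=(2C+3)E_l.$$
Thus all the times $r'_l$ lie in $\Gamma$. ∎
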